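# EvenRec: Approximate Envy-Freeness for Both Sides of a Platform with Shared Relevance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform with $m$ customers and $n$ producers, where one relevance score in $[0,1]$ measures what a recommendation is worth both to the customer and to the producer. Each customer must receive exactly $k$ distinct products, and each producer must receive $\lfloor mk/n\rfloor$ or $\lceil mk/n\rceil$ impressions, where $k<n\le mk$. FairRec sought envy-freeness among customers and only counted the impressions of producers. We seek approximate envy-freeness on both sides, for additive utilities and a deterministic recommendation.

Let $d=\min\{k,mk/n\}$. We prove that some recommendation always keeps the additive envy of every customer and every producer within $O(d^{1/5}\log^{3/2}(m+n))$. For $k\le n/2$, we also prove that some recommendation keeps every agent's envy within an $O(d^{-1/10})$ fraction of her bundle size, however large the market is. Both statements fail if the two sides have separate scores. Our main step is a fixed point whose prices solve a Sylvester equation and therefore have low approximate rank. The results are existential, and we do not give a polynomial-time algorithm.

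## 1 Introduction

A recommendation on a marketplace or a streaming service allocates two things. The customer receives a list of products, and each listed producer receives a place in that customer's audience. Patro et al. [1] proposed to treat this as a problem of fair allocation. Their FairRec framework aims at envy-freeness up to one item (EF1) for customers and a maximin share of exposure for producers.

Exposure is a count, so it treats all customers alike. Yet the motive for protecting producers is their income, and income depends on who sees the product. Two restaurants may each be shown a thousand times, one to nearby diners and the other to people who will never visit. The second owner may then prefer the first owner's audience. The platform already has the data to detect this: if a relevance score is the probability of a purchase, it measures the producer's gain as well as the customer's.

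We therefore ask whether one recommendation can be nearly envy-free for both sides, with list lengths and exposures fixed. The usual tools do not apply. Letting customers choose their lists determines the producers' audiences, and exchanging two lists to remove envy rewrites many audiences at once. A random recommendation leaves envy $O(\sqrt{k\log n}+\log n)$ when $m=n$. This guarantees nothing when the lists are short and the catalog is large.

**Contributions.** Throughout, scores are shared and lie in $[0,1]$, lists have exactly $k$ products, and every producer gets her full maximin share of exposure.

(i) We prove that envy $O(d^{1/5}\log^{3/2}(m+n))$ is attainable on both sides at once (Corollary 7.6). Here $d$ is the *smaller* of the two bundle sizes. If either one of the sides accepts a fixed multiplicative factor $1+\eta$, the additive term becomes $O(\log^{3/2}(m+n))$ for everyone (Theorem 7.2).

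(ii) For $k\le n/2$, we prove that envy can be held to an $O(d^{-1/10})$ fraction of the bundle size, with no dependence on the size of the market (Theorem 7.7).

(iii) We check that the shared score is responsible for these bounds. With separate scores, envy $\Omega(\sqrt k)$ can be unavoidable when $m=n=2k$, and envy $k/5$ can be unavoidable in large markets (Proposition 4.1).

## 2 Background and Related Work

**Fairness in Two-Sided Platforms.** FairRec and its journal version [1, 2] use envy for customers and exposure for producers. Saito and Joachims [3] measure an item's utility by its relevance-weighted exposure and obtain envy-freeness among items. Greenwood et al. [4] study user–item trade-offs under shared utilities, Do et al. [5] study Lorenz-efficient rankings, and Tomita and Yokoyama [6] study envy in reciprocal recommendation. These four works concern randomized policies. In our model the uniform lottery has no envy in expectation, so the difficulty lies in the lists actually shown.

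**Fair Allocation with Two-Sided Preferences.** The closest work is by Freeman, Micha and Shah [7], who introduced double envy-freeness up to one match for many-to-many matchings. They show that an ordinal strengthening can fail, and they obtain positive results when the agents on each side have identical preferences. Gollapudi, Kollias and Plaut [8] obtain EF1 on both sides in repeated matching with symmetric *binary* values. Igarashi et al. [9] treat many-to-one markets. Tröbst and Vazirani [10] show that envy-free, Pareto-optimal lotteries may fail to exist even for symmetric values.

Budish et al. [11] round a fractional matching while nearly preserving each agent's value for her own bundle. This gives approximate proportionality, but does not control her value for other bundles. For arbitrary shared scores, we know of no earlier envy bound beyond those given by randomized rounding [12] and discrepancy methods (compare [13]).

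**Borrowed Techniques.** Removing envy by a fixed point on weights goes back to Varian [14]; see also [15]. The rational approximation of solutions to Sylvester equations is standard in numerical linear algebra [16, 17]. Our rounding walk adapts ideas of Beck and Fiala [18], Levy, Ramadas and Rothvoss [19], and Bansal [20]. Our second construction uses a factorization penalty as in [21] and a pseudomarket as in [22]. The main new idea is to produce the prices from a Sylvester equation whose coefficients record who envies whom.

## 3 Preliminaries

### 3.1 Notations

Let $U$ be the set of $m$ customers and $P$ the set of $n$ producers, with $1\le k<n\le mk$. Members of either set are *agents*. Put

$$\ell=mk/n,\qquad \rho=k/n=\ell/m,\qquad d=\min\{k,\ell\},\qquad N=m+n.$$

Set $k_i=k$ if $i$ is a customer and $k_i=\ell$ if $i$ is a producer.

For a matrix $M$ indexed by $U\times P$, let $M_i$ be the row or column of agent $i$. Its entries are $M_{ie}$, where $e$ ranges over the opposite side. The letters $i,j$ always denote agents on the same side. We write $\|\cdot\|_1$ for the sum of absolute entries, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for an all-ones vector. All implied constants are absolute.

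### 3.2 Recommendations and Exposure

A *recommendation* is a matrix $X\in\{0,1\}^{U\times P}$ with $\|X_i\|_1\in\{\lfloor k_i\rfloor,\lceil k_i\rceil\}$ for every agent. Thus each customer sees exactly $k$ distinct products, and every producer gets at least the maximin share $\lfloor mk/n\rfloor$ of exposure.

For a matrix $x\in[0,1]^{U\times P}$, we write $y$ for the matrix with entries $x_{up}-\rho$.

### 3.3 Relevance, Utility and Envy

The relevance matrix is an arbitrary $V\in[0,1]^{U\times P}$. Agent $i$, on either side, values a bundle $z$ at $\langle V_i,z\rangle$. Her envy is

$$\operatorname{envy}_i(X)=\max_j\,\langle V_i,X_j-X_i\rangle .$$

If all nonzero scores are at least $v$, then envy at most $c$ implies envy-freeness up to $\lceil c/v\rceil$ items. This covers binary scores and star ratings.

Finally, let $v_i=\max\{1/N,\ \max_eV_{ie}\}\le1$ be the scale of agent $i$'s scores.

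## 4 Need for a Shared Relevance Score

### 4.1 Adverse Impact of Separate Scores

The following elementary bounds serve as a benchmark for our theorems.

**Proposition 4.1.** *Suppose that customers use a binary matrix $V$, while producers use $W$ with $W_{up}=1-V_{up}$. Let $m=n$.*

*(a) For each $k$ and all sufficiently large $n$, there is a $V$ for which every recommendation leaves some agent with envy at least $k/5$.*

*(b) For $n=2k$ and large $k$, there is a $V$ for which every recommendation leaves some agent with envy $\Omega(\sqrt k)$.*

*Proof.* Suppose that $X$ has envy at most $c$ on both sides, and let $M_u=\max_w\langle V_u,X_w\rangle$. Customer $u$ has utility at least $M_u-c$. Producer $p$ values the audiences at $\rho\|W_p\|_1$ on average, so her utility is at least $\rho\|W_p\|_1-c$. All utilities sum to $nk=\rho\|V\|_1+\rho\|W\|_1$. Hence

$$2cn\ \ge\ \sum_u\big(M_u-\rho\|V_u\|_1\big).\tag{1}$$

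Every summand is nonnegative, since $\rho\|V_u\|_1$ is $u$'s average value for a list. Now let the entries of $V$ be independent fair bits.

(a) Each list meets at most $k(k-1)$ others, so for large $n$ every $X$ contains $q=\lfloor\sqrt n\rfloor$ disjoint lists. Fix $q$ disjoint $k$-sets. A given customer values one of them at $k$ with probability at least $0.95$. By Hoeffding's inequality, at least $0.9n$ customers do so, except with probability $e^{-n/200}$.

There are at most $n^{kq}=e^{o(n)}$ such families. So some $V$ has this property for all of them, and also has $\|V_u\|_1\le0.55n$ for all $u$. The right side of (1) is then at least $0.4nk$.

(b) Fix indicator vectors $L,L'$ of lists with $\|L-L'\|_1\ge k/2$. Then $\langle V_u,L-L'\rangle$ is a shifted binomial variable whose atoms have probability $O(k^{-1/2})$. For a small constant $c_0>0$, its absolute value is below $c_0\sqrt k$ with probability at most $2^{-8}$. This happens for at least half of the customers with probability at most $2^n2^{-4n}$. A union bound over at most $4^n$ pairs gives a $V$ with

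$$\sum_u|\langle V_u,L-L'\rangle|\ge c_0n\sqrt k/2$$

for all such pairs.

For independent uniform customers $w,w'$, the distance $\|X_w-X_{w'}\|_1$ has mean $k$ and is at most $2k$. It is therefore at least $k/2$ with probability at least $1/3$. Also

$$\mathbb E\,|\langle V_u,X_w-X_{w'}\rangle|\le2(M_u-\rho\|V_u\|_1).$$

So the right side of (1) is at least $c_0n\sqrt k/12$. ∎

### 4.2 Pitfalls of Naive Solutions

Sharing the scores does not make the obvious method fair. Let $n=2k$ and let $m$ be even. Half of the customers give score $1$ to the first $k$ products, and the other half give them score $1/2$. All remaining scores are zero. Maximizing total relevance under the exposure constraints gives the first $k$ products to the first group, and leaves the second group with envy $k/2$.

At the other extreme, the constant matrix $x=\rho$ has no envy, but all of its entries must be rounded. We need a fractional solution that is both nearly envy-free and cheap to round.

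## 5 Recasting Two-Sided Envy through Prices

We put a price $F_{up}\in\mathbb R$ on each customer–producer pair. No money changes hands. A matrix $x\in[0,1]^{U\times P}$ *respects* $F$ if $x_{up}=1$ whenever $V_{up}>F_{up}$ and $x_{up}=0$ whenever $V_{up}<F_{up}$. Equivalently, $x$ maximizes $\langle V-F,x\rangle$ over the cube.

In that case, every agent $i$ and every vector $z$ with entries in $[0,1]$ satisfy

$$\langle V_i,z-x_i\rangle\le\langle F_i,z-x_i\rangle.\tag{2}$$

Taking $z=\rho\mathbf 1$ gives

$$\langle F_i,y_i\rangle\le\langle V_i,y_i\rangle\le\langle V_i,x_i\rangle.\tag{3}$$

This is where the shared score enters: a single price matrix bounds envy on both sides. Moreover, rounding the fractional entries of $x$ preserves respect for $F$. So the rounding only has to protect the prices of the bundles, which is cheap if $F$ has low rank.

The two naive solutions are the extreme cases. Maximizing relevance gives prices of rank at most two, but large envy. The constant matrix has no envy, but needs $F=V$. We will show that relative envy $\eta$ can be attained with approximate rank $O(\eta^{-1/2}\log^2N)$.

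## 6 EvenRec: A Construction for Two-Sided Envy-Freeness

Fix $\eta\in(0,1]$ and choose one side of the market. Put $\eta_i=\eta$ on that side and $\eta_i=0$ on the other. Let $\tau=N^{-3}$ and $\Theta=9N^4$. The construction has two phases.

The **first phase** finds prices. Give each ordered pair of distinct agents on the same side a weight $\lambda_{ij}\in[0,1]$, and let $\Lambda_i=\sum_{j\ne i}\lambda_{ij}$. Define a matrix $A$ on the customers by

$$A_{ii}=\tau+(1+\eta_i)\Lambda_i,\qquad A_{ji}=-\lambda_{ij}\quad(j\ne i).$$

Define $B$ on the producers by the same formulas. For $\alpha\in[-\Theta,\Theta]^U$ and $\beta\in[-\Theta,\Theta]^P$, let $F$ solve the Sylvester equation

$$AF+FB^{\mathsf T}=\alpha\mathbf 1^{\mathsf T}+\mathbf 1\beta^{\mathsf T}.\tag{4}$$

By Gershgorin's theorem applied to columns, all eigenvalues of $A$ and $B$ have real part at least $\tau$. Hence $F$ is unique and depends continuously on $(\lambda,\alpha,\beta)$. Finally, put

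$$\xi_{ij}=\langle F_i,y_j\rangle-(1+\eta_i)\langle F_i,y_i\rangle .$$

> **Algorithm 1: EvenRec**
>
> 1. Choose $(x,\lambda,\alpha,\beta)$ so that, holding $F$, $y$ and $\xi$ fixed:
>    - $x$ respects $F$;
>    - $\lambda$ maximizes $\sum\lambda_{ij}\xi_{ij}$ over its box;
>    - $(\alpha,\beta)$ maximizes $\sum_u\alpha_u\langle\mathbf 1,y_u\rangle+\sum_p\beta_p\langle\mathbf 1,y_p\rangle$ over its box.
> 2. Approximate $F$ by a matrix $F'$ of low rank (Lemma 7.4).
> 3. Round $x$ by Algorithm 2, with the inputs given in Lemma 7.5.

The **second phase** is the rounding. It takes an integer $r\ge0$ and, for each agent, a subspace $K_i$ of dimension at most $r$ and a convex $C^2$ function $\Psi_i$. All diagonal entries of the Hessian of $\Psi_i$ must be at most $1$.

By uniform continuity, we can fix $\sigma>0$ with the following property. Between points at distance at most $\sigma$ with coordinates in $[-1,1]$, each Hessian changes by at most $1$ in operator norm.

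> **Algorithm 2: Balanced-Walk**
>
> While $x$ has a fractional entry:
>
> 1. Let $t_i$ be the number of fractional entries of $x_i$. Agent $i$ is *early* if $t_i>2r+2$, *middle* if $12<t_i\le2r+2$, and *late* otherwise. Let $g_i$ be the total displacement of $x_i$ so far during her middle stage.
> 2. Choose $\Delta\ne0$, supported on the fractional entries, such that:
>    - $\Delta_i\perp\mathbf 1$ whenever $t_i\ge2$;
>    - $\Delta_i\perp K_i$ for early agents;
>    - for middle agents, $\Delta_i$ is orthogonal to $x_i$, to $\nabla\Psi_i(g_i)$, and to the top $\lfloor t_i/4\rfloor$ eigenvectors of $\nabla^2\Psi_i(g_i)$ restricted to her fractional entries.
> 3. Move $x$ along $\Delta$ until an entry becomes integral or the bundle of some middle agent has moved by distance $\sigma$.

## 7 Theoretical Guarantees

We first establish the properties of Algorithm 2. We then prove the guarantee for EvenRec, and finally the bound that does not depend on the size of the market.

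### 7.1 Properties of the Rounding

**Proposition 7.1.** *For any input $x\in[0,1]^{U\times P}$, Algorithm 2 terminates at a binary matrix $X$. Let $\hat x_i$ be agent $i$'s bundle at the first moment when she is not early. Then:*

- *(P1) $\|X_i\|_1$ is the floor or the ceiling of $\|x_i\|_1$.*
- *(P2) $\hat x_i$ agrees with $x_i$ wherever $x_i$ is integral, it has at most $2r+2$ fractional entries, and $\hat x_i-x_i\perp K_i$.*
- *(P3) $X_i-\hat x_i=g_i+h_i$, where $\|h_i\|_1\le12$ and*
$$\Psi_i(g_i)\le\Psi_i(0)+\tfrac52\sum_e\hat x_{ie}(1-\hat x_{ie}).$$
- *(P4) Given vectors $f_{ie}$ of norm at most $1$, the inputs $r,K_i,\Psi_i$ can be chosen so that every agent satisfies*
$$\Big|\sum_e(X_{ie}-x_{ie})f_{ie}\Big|\le\sqrt{5\|x_i\|_1}+12 .$$

*Proof.* We first show that $\Delta$ exists. There are $\frac12\sum_it_i$ variables, where the sum is over both sides.

- An early agent imposes at most $r+1<t_i/2$ equations.
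- A middle agent imposes at most $3+t_i/4<t_i/2$ equations.
- A late agent imposes at most $t_i/2$ equations, with equality only if $t_i\in\{0,2\}$.

So there are fewer equations than variables, unless every $t_i$ is $0$ or $2$. In that case the fractional entries form even cycles, and we alternate signs on one cycle.

Consider a step $\Delta_i$ of a middle agent. Her restricted Hessian is positive semidefinite and has trace at most $t_i$. Its quadratic form at $\Delta_i$ is therefore at most $4|\Delta_i|^2$. By Taylor's theorem and the choice of $\sigma$, the step increases $\Psi_i(g_i)$ by at most $\frac52|\Delta_i|^2$.

Since $\Delta_i$ is orthogonal to $\mathbf 1$ and to $x_i$, the same step decreases $\sum_ex_{ie}(1-x_{ie})$ by exactly $|\Delta_i|^2$. Summing over the steps gives the inequality in (P3). At most $12$ of her entries move during the late stage, which bounds $h_i$.

Each step either fixes an entry or decreases one of these nonnegative sums by $\sigma^2$. The sums never increase during the middle stage, so the walk terminates.

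Property (P2) holds by construction. An agent's total is preserved while she has at least two fractional entries. If exactly one remains, her total ends at one of the two neighboring integers. This proves (P1).

For (P4), take $r=N$, so that no agent is early and $\hat x_i=x_i$. Apply (P3) with $\Psi_i(z)=\frac12|\sum_ez_ef_{ie}|^2$. ∎

### 7.2 The Guarantee for EvenRec

**Theorem 7.2.** *Let $V\in[0,1]^{U\times P}$, $k<n\le mk$ and $\eta\in(0,1]$. Put $\eta_i=\eta$ on one side, chosen arbitrarily, and $\eta_i=0$ on the other. There is a recommendation $X$ such that all agents $i,j$ on the same side satisfy*

$$\langle V_i,X_j\rangle\le(1+\eta_i)\langle V_i,X_i\rangle+O\big(v_i\,\eta^{-1/4}\log^{3/2}N\big).$$

*Proof.* Lemma 7.3 gives a fractional solution with small envy in prices. Lemma 7.4 approximates these prices with rank $r=O(\eta^{-1/2}\log^2N)$. Lemma 7.5 rounds the solution with error $O(v_i\sqrt{r\log N})$. ∎

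**Lemma 7.3.** *The point in Step 1 of Algorithm 1 exists. It satisfies $\|F\|_1\le N^3$ and $\|x_i\|_1=k_i$ for every agent, and*

$$\langle F_i,x_j-x_i\rangle\le\eta_i\langle V_i,x_i\rangle+1/N\qquad\text{for all }i,j.\tag{5}$$

*Proof.* Each condition in Step 1 maximizes a linear function over a box, with coefficients that are continuous in the current point. Kakutani's theorem gives a fixed point.

By the definition of $A$,

$$\langle AF,y\rangle=\sum_{i\in U}A_{ii}\langle F_i,y_i\rangle-\sum_{i\ne j\in U}\lambda_{ij}\langle F_i,y_j\rangle=\tau\langle F,y\rangle-\sum_{i\ne j\in U}\lambda_{ij}\xi_{ij}.$$

The same holds for $\langle FB^{\mathsf T},y\rangle$, with the sum over producers. Take the inner product of (4) with $y$, and use the maximality of $\lambda,\alpha,\beta$. This gives

$$\Theta\sum_i|\langle\mathbf 1,y_i\rangle|+\sum_{i\ne j}\max\{\xi_{ij},0\}=2\tau\langle F,y\rangle,\tag{6}$$

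where the sums run over both sides. In particular, $\langle F,y\rangle\ge0$.

Wherever $V_{up}\ne F_{up}$, the entry $y_{up}$ has the sign of $V_{up}-F_{up}$, and $|y_{up}|\ge\min\{\rho,1-\rho\}\ge1/n$. Therefore

$$0\le\langle F,y\rangle=\langle V,y\rangle-\langle V-F,y\rangle\le mn-\|V-F\|_1/n .$$

It follows that $\|F\|_1\le mn^2+mn\le N^3$. It also follows from (6) that $\xi_{ij}\le2\tau mn\le1/N$. Since

$$\langle F_i,x_j-x_i\rangle=\xi_{ij}+\eta_i\langle F_i,y_i\rangle,$$

inequality (3) now gives (5).

It remains to show that the totals are exact. Every column of $A$ or $B$ has absolute sum at most $4N$. So (4) gives $|\alpha_u+\beta_p|\le8N^4$ for all $u,p$.

Suppose that $\langle\mathbf 1,y_u\rangle>0$ for some customer $u$. Then $\alpha_u=\Theta$, so $\beta_p\le-N^4$ for every producer. Consequently $\alpha_w\ge-7N^4>-\Theta$ for every customer $w$. By maximality, all column sums of $y$ are nonpositive and all row sums are nonnegative, with one row sum positive. This is impossible. A negative row sum, or a nonzero column sum, is excluded symmetrically. ∎

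**Lemma 7.4.** *There is a matrix $F'$ of rank at most $r=O(\eta^{-1/2}\log^2N)$ with $\|F-F'\|_1\le1/N$.*

*Proof.* For $s>0$, put $\psi_s(z)=(z-s)/(z+s)$. We have the identity

$$(A+sI)F(B+sI)^{\mathsf T}-(A-sI)F(B-sI)^{\mathsf T}=2s\,(AF+FB^{\mathsf T}).$$

By (4), its right side has rank at most two. Hence $F-\psi_s(A)F\psi_s(B)^{\mathsf T}$ has rank at most two. By repeated substitution, if $\varphi$ is a product of $J$ such functions, then

$$F'=F-\varphi(A)F\varphi(B)^{\mathsf T}$$

has rank at most $2J$. Writing $\|\cdot\|_{1\to1}$ for the operator norm on $\ell_1$, we have

$$\|F-F'\|_1\le\|\varphi(A)\|_{1\to1}\,\|\varphi(B)\|_{1\to1}\,N^3 .\tag{7}$$

We bound these two norms by a contour integral. Let $D$ be $A$ or $B$, and let $\eta'\in\{0,\eta\}$ be the parameter of its side. Let $\Omega\subset\mathbb C$ be the union, over $0\le t\le N$, of the closed discs with center $\tau+(1+\eta')t$ and radius $\tau/2+t$. This set is convex, and its interior contains the spectrum of $D$. Its points satisfy $\operatorname{Re}z\ge\tau/2$ and $|z|\le4N$.

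For $z\in\partial\Omega$, we have $|z-D_{ii}|\ge\tau/2+\Lambda_i$ for every $i$. Thus every vector $f$ satisfies

$$\|(zI-D)f\|_1\ge\sum_i\big(|z-D_{ii}|-\Lambda_i\big)|f_i|\ge\tfrac\tau2\|f\|_1 .$$

The perimeter of $\Omega$ is at most $8\pi N$, so Cauchy's formula yields

$$\|\varphi(D)\|_{1\to1}\le8N^4\max_{\Omega}|\varphi|.\tag{8}$$

Each $\psi_s$ has modulus at most $1$ on the right half-plane, so this maximum is at most $1$ for both sides.

On the side with $\eta'=\eta$, each disc has radius at most $1/(1+\eta)$ times its center. Hence, on $\Omega$,

$$\operatorname{Re}z\ge|z|\sqrt{1-(1+\eta)^{-2}}\ge\tfrac12\sqrt\eta\,|z| .$$

If also $s\le|z|\le2s$, then

$$|\psi_s(z)|^2=1-\frac{4s\operatorname{Re}z}{|z+s|^2}\le1-\tfrac49\sqrt\eta ,$$

and so $|\psi_s(z)|\le e^{-\sqrt\eta/5}$.

Let $s$ range over the $O(\log N)$ values $\tau/2,\tau,2\tau,\dots$ that are at most $4N$. Include each factor $\psi_s$ in $\varphi$ exactly $\lceil80\eta^{-1/2}\ln N\rceil$ times. Then $J=O(\eta^{-1/2}\log^2N)$, and $\max_\Omega|\varphi|\le N^{-16}$ on this side. By (7) and (8), the error is at most $64N^{-5}\le1/N$, since $N\ge3$. ∎

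**Lemma 7.5.** *Let $x,F,F'$ and $r\ge1$ be as above. There is a recommendation $X$ with*

$$\langle V_i,X_j-X_i\rangle\le\eta_i\langle V_i,X_i\rangle+O\big(v_i\sqrt{r\log N}\big)\qquad\text{for all }i,j.$$

*Proof.* Let $K_i$ be the row space of $F'$ for customers, and its column space for producers. Put $\theta=\sqrt{\ln(2N)/(r+1)}$ and

$$\Psi_i(z)=\theta^{-2}\ln\sum_j\Big(e^{\theta\langle V_j,z\rangle/v_j}+e^{-\theta\langle V_j,z\rangle/v_j}\Big),$$

where $j$ ranges over the side of $i$. The Hessian of $\Psi_i$ is the covariance matrix of a distribution on the vectors $\pm V_j/v_j$. So it is positive semidefinite, with diagonal entries at most $1$.

Run Algorithm 2. By (P1), its output $X$ is a recommendation. By (P2) and (P3),

$$\frac{|\langle V_j,g_i\rangle|}{v_j}\le\theta\,\Psi_i(g_i)\le\frac{\ln(2N)}\theta+\frac54(r+1)\theta .$$

After adding $h_i$, we obtain

$$|\langle V_j,X_i-\hat x_i\rangle|=O\big(v_j\sqrt{r\log N}\big)\qquad\text{for all }i,j.\tag{9}$$

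Since $\hat x_j-x_j\perp K_j$ and $\|F-F'\|_1\le1/N$, we also have

$$|\langle F_i,\hat x_j-x_j\rangle|\le1/N\qquad\text{for all }i,j.\tag{10}$$

The vectors $\hat x_i$ and $x_i$ differ only where $x_i$ is fractional, and there $V_i=F_i$. This has two consequences. First, (2) holds with $\hat x_i$ in place of $x_i$. Second, (10) gives $|\langle V_i,\hat x_i-x_i\rangle|\le1/N$. Using (5) and (10),

$$\langle V_i,\hat x_j-\hat x_i\rangle\le\langle F_i,\hat x_j-\hat x_i\rangle\le\eta_i\langle V_i,x_i\rangle+3/N\le\eta_i\langle V_i,\hat x_i\rangle+4/N .$$

Now apply (9), and recall that $v_i\ge1/N$. ∎

**Corollary 7.6.** *For every $V\in[0,1]^{U\times P}$ and $k<n\le mk$, there is a recommendation in which every customer and every producer satisfies*

$$\operatorname{envy}_i(X)=O\big(v_i\,d^{1/5}\log^{3/2}N\big).$$

*Proof.* Apply Theorem 7.2 with $\eta=d^{-4/5}$ on the side where $k_i=d$. On that side, $\eta\langle V_i,X_i\rangle\le\eta v_i\lceil d\rceil\le2v_id^{1/5}$. ∎

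### 7.3 A Guarantee Independent of the Size of the Market

Corollary 7.6 weakens as the market grows while $k$ stays fixed. With separate scores, this is the regime in which envy can be a constant fraction of a list. With shared scores, the fraction tends to zero as $d$ grows.

**Theorem 7.7.** *For every $V\in[0,1]^{U\times P}$ and $2k\le n\le mk$, there is a recommendation in which every agent satisfies*

$$\operatorname{envy}_i(X)=O\big(d^{-1/10}k_i\big).$$

*Proof.* Put $\varepsilon=d^{-1/10}$ and $\delta=\varepsilon^2/3$. Envy never exceeds $2k_i$, so we may assume that $\varepsilon$ is below any fixed constant.

Lemma 7.8 finds prices with a short factorization and a solution whose totals are nearly correct for most agents. Lemma 7.9 accommodates the exceptional agents. Lemma 7.10 then gives a binary matrix whose envy and total errors are $O(\varepsilon k_i)$. Lemma 7.11 corrects the totals by changing $O(\varepsilon k_i)$ entries of each bundle, which changes envy by $O(\varepsilon k_i)$. ∎

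Call agent $i$ *regular* for $x$ if $\big|\|x_i\|_1-k_i\big|\le\varepsilon k_i$. Given vectors $a_e$ for all agents, write

$$T(z)=\sum_e(z_e-\rho)a_e$$

for a bundle $z$. Averages below are taken over one side of the market.

**Lemma 7.8.** *There are $x\in[0,1]^{U\times P}$ and vectors $a_i\in\mathbb R^N$ with the following properties.*

*(a) We have $|T(x_i)|\le\delta k_i$. Every bundle $z$ with entries in $[0,1]$ and $|T(z)|\le\delta k_i$ satisfies $\langle V_i,z\rangle\le\langle V_i,x_i\rangle+\delta k_i$.*

*(b) Every regular agent has $|a_i|\le3/\delta$.*

*(c) On either side, every vector $f$ indexed by the opposite side satisfies*

$$\operatorname{avg}_i\big(\langle y_i,f\rangle/k_i\big)^2\le\delta^2\operatorname{avg}_ef_e^2 .$$

*Proof.* Put $F_{up}=\langle a_u,a_p\rangle$ and $s_i=\sqrt{1+|a_i|^2}$. Choose the vectors to minimize

$$\sum_{u,p}\Big(\max\{V_{up}-F_{up},0\}+\rho F_{up}\Big)+\delta\sum_ik_is_i .$$

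Each term of the first sum is nonnegative and the second sum is coercive, so a minimizer exists.

Regard the objective as a function of the Gram matrix $\Gamma$, which ranges over all positive semidefinite $N\times N$ matrices. The first sum is convex in $\Gamma$ and the second is concave. A concave function lies below its tangent. So the optimal $\Gamma$ remains optimal when the second sum is replaced by $\frac\delta2\sum_ik_i\Gamma_{ii}/s_i$, with the $s_i$ fixed at their optimal values.

The subgradients of the first sum with respect to $F$ are the matrices $-y$ for which $x$ respects $F$. The optimality conditions of this convex problem therefore give such an $x$ with

$$Q=\operatorname{diag}(\delta k_i/s_i)-\begin{pmatrix}0&y\\y^{\mathsf T}&0\end{pmatrix}\succeq0,\qquad Q\Gamma=0 .$$

The equation $Q\Gamma=0$ says that $T(x_i)=\delta k_ia_i/s_i$, so $|T(x_i)|\le\delta k_i$. For $z$ as in (a), inequality (2) gives

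$$\langle V_i,z-x_i\rangle\le\langle a_i,T(z)-T(x_i)\rangle\le\delta k_i\big(|a_i|-|a_i|^2/s_i\big)\le\delta k_i .$$

For a regular agent, (3) gives

$$\delta k_i(|a_i|-1)\le\delta k_i|a_i|^2/s_i=\langle F_i,y_i\rangle\le2k_i,$$

which proves (b).

Finally, $Q\succeq0$ and $s_i\ge1$ imply that the spectral norm of $y$ is at most $\delta\sqrt{k\ell}$. Since $mk=n\ell$, this is (c). ∎

The exceptional agents will choose new bundles. To keep them from crowding onto the same partners, we charge a toll $\pi_e\in[0,1]$ for each agent $e$. All agents on one side share the *menu*

$$\mathcal M(\pi)=\Big\{z:\ 0\le z\le1,\ \ \big|\|z\|_1-k_i\big|\le\varepsilon k_i,\ \ |T(z)|\le\delta k_i,\ \ \langle\pi,z\rangle\le3\varepsilon k_i\Big\}.$$

**Lemma 7.9.** *There are tolls $\pi$ with average at most $\varepsilon$ on each side, bundles $w_i\in\mathcal M(\pi)$, sets $G_i$ of regular agents on the side opposite to $i$, and a matrix $\tilde x\in[0,1]^{U\times P}$ such that:*

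*(a) $\langle V_i,w_i\rangle\ge\max_{z\in\mathcal M(\pi)}\langle V_i,z\rangle-\delta k_i$;*

*(b) $\tilde x_i$ and $w_i$ agree on $G_i$;*

*(c) outside $G_i$, the entries of $w_i$ sum to at most $3\varepsilon k_i$, and those of $\tilde x_i$ sum to at most $\varepsilon k_i$.*

*Proof.* Consider tolls with average at most $\varepsilon$ on each side, together with bundles $z_i$ that have entries in $[0,1]$ and $\|z_i\|_1\le2k_i$. These form a compact convex set.

Put $b_i=1$ if $i$ is not regular. Otherwise, let $b_i$ be the point of $[0,1]$ nearest to $\langle\pi,x_i\rangle/(\varepsilon k_i)-2$. Define

$$L_e=\sum_ib_iz_{ie},\qquad\pi'_e=\min\Big\{1,\ b_e+\frac{L_e}{\varepsilon k_e}\Big\},$$

where $i$ ranges over the side opposite to $e$. Map $(\pi,z)$ to the set of all $(\pi',z')$ in which each $z_i'$ maximizes $\langle V_i,\cdot\rangle$ over $\mathcal M(\pi)$.

The bundle $\rho\mathbf 1$ lies in the menu and has toll at most $\varepsilon k_i$, strictly below the budget. So the menu varies continuously with $\pi$. By Berge's theorem, the map has a closed graph and nonempty convex values.

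We check that it maps the set into itself. If $b_i>0$, then $|\langle y_i,\mathbf 1\rangle|>\varepsilon k_i$ or $\langle y_i,\pi\rangle>\varepsilon k_i$. By Lemma 7.8(c), $\operatorname{avg}b\le2\delta^2/\varepsilon^2$ on each side. The numbers $k_i$ sum to $mk$ on both sides, so $\operatorname{avg}_eL_e/k_e\le4\delta^2/\varepsilon^2$. Hence

$$\operatorname{avg}\pi'\le6\delta^2/\varepsilon^3\le\varepsilon .$$

Kakutani's theorem now gives a fixed point. Let $R=\{i:b_i=1\}$ and $S=\{i:\pi_i=1\}$, so that $R\subseteq S$.

For $i\in R$, set $w_i=z_i$, and let $G_i$ be the opposite side minus $S$. For $i\notin R$, set $w_i=x_i$, and let $G_i$ be the opposite side minus $R$. In the second case $i$ is regular and $\langle\pi,x_i\rangle<3\varepsilon k_i$, so $x_i\in\mathcal M(\pi)$. Property (a) then follows from the choice of $z_i$ and from Lemma 7.8(a). No $G_i$ meets $R$, so all its members are regular.

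Define the entry of $\tilde x$ at the pair $\{i,e\}$ to be $w_{ie}$ if $e\in G_i$, to be $w_{ei}$ if $i\in G_e$, and to be zero if neither holds. Both conditions hold only when $i,e\notin R$, and then both values equal $x_{ie}$. So $\tilde x$ is well defined and (b) holds.

Every partner outside $G_i$ has toll $1$, so the budget gives the bound on $w_i$ in (c). An entry of $\tilde x_i$ outside $G_i$ can be nonzero only if $i\notin S$ and $e\in R$, and then it equals $z_{ei}$. These entries sum to at most $L_i$, and $L_i<\varepsilon k_i$ because $\pi_i<1$. ∎

**Lemma 7.10.** *There is a binary matrix $\tilde X$ such that, for every agent, both $\operatorname{envy}_i(\tilde X)$ and $\big|\|\tilde X_i\|_1-k_i\big|$ are $O(\varepsilon k_i)$.*

*Proof.* Apply (P4) to $\tilde x$ with

$$f_{ie}=\begin{cases}\frac12\big(\delta a_e/3,\ \pi_e,\ 1,\ V_{ie},\ 0\big),&e\in G_i,\\[2pt](0,0,0,0,1),&e\notin G_i.\end{cases}$$

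These vectors have norm at most $1$ by Lemma 7.8(b). Since $\|\tilde x_i\|_1\le3k_i$, the error in (P4) is at most $16\sqrt{k_i}$. Note that $\sqrt{k_i}\le\varepsilon^5k_i$.

Let $H_i$ agree with the output $\tilde X_i$ on $G_i$ and with $w_i$ elsewhere. The last coordinate of $f_{ie}$ and Lemma 7.9(c) give

$$\|H_i-\tilde X_i\|_1=O(\varepsilon k_i).\tag{11}$$

The other coordinates give $|T(H_i)-T(w_i)|\le96\sqrt{k_i}/\delta$. They also show that $H_i$ and $w_i$ differ by at most $32\sqrt{k_i}$ in toll, in total size, and in value to $i$. Together with (11), the bound on size proves the claim about totals.

Put $\gamma=96/(\delta^2\sqrt d)=864\varepsilon$, which we may assume is at most $1$. Then

$$\gamma\delta k_i\ge96\sqrt{k_i}/\delta\qquad\text{and}\qquad\gamma\varepsilon k_i\ge32\sqrt{k_i}.$$

The bundle $\rho\mathbf 1$ has $T=0$, size $k_i$, and toll at most $\varepsilon k_i$. Mixing it in therefore absorbs all three errors in the menu constraints, and

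$$(1-\gamma)H_j+\gamma\rho\mathbf 1\in\mathcal M(\pi)\qquad\text{for every }j.$$

By Lemma 7.9(a),

$$\langle V_i,H_j\rangle\le\langle V_i,w_i\rangle+\delta k_i+\gamma\|H_j\|_1\le\langle V_i,H_i\rangle+O(\varepsilon k_i).$$

Now apply (11) to $i$ and to $j$. ∎

**Lemma 7.11.** *Let $\rho\le1/2$, and let $\tilde X$ be as in Lemma 7.10. There is a recommendation $X$ with $\|X_i-\tilde X_i\|_1=O(\varepsilon k_i)$ for every agent.*

*Proof.* Suppose that the totals of $\tilde X$ are within $C\varepsilon k_i$ of $k_i$. Put $\kappa=20C\varepsilon$, which we may assume is at most $1$. The deficits

$$D_i=k_i-(1-\kappa)\|\tilde X_i\|_1$$

lie in $[0.95\kappa k_i,\ 1.05\kappa k_i]$. They have the same sum $D_*\ge0.95\kappa mk$ on both sides. Define

$$x^\circ_{up}=(1-\kappa)\tilde X_{up}+D_uD_p/D_* .$$

The entries of $x^\circ$ are nonnegative and at most $1-\kappa+1.2\kappa\rho\le1$. Its totals are exactly $k_i$, and $\|x_i^\circ-\tilde X_i\|_1=O(\varepsilon k_i)$.

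Apply (P4) to $x^\circ$ with the scalars $f_{ie}=1-2\tilde X_{ie}$. By (P1), the output $X$ is a recommendation. Every $z$ with entries in $[0,1]$ satisfies

$$\|z-\tilde X_i\|_1=\sum_ef_{ie}(z_e-\tilde X_{ie}).$$

Hence $\|X_i-\tilde X_i\|_1\le\|x_i^\circ-\tilde X_i\|_1+O(\sqrt{k_i})=O(\varepsilon k_i)$. ∎

## 8 Conclusion

When one relevance matrix describes the interests of both sides, a platform can protect producers against envy as well as customers, while keeping list lengths exact and giving every producer her maximin share of exposure. The envy can be made $O(d^{1/5}\log^{3/2}N)$. For $k\le n/2$, it can also be made an $O(d^{-1/10})$ fraction of the bundle size in markets of any size. Neither guarantee is possible with separate scores.

Our bounds are asymptotic and additive, and they do not give EF1. We have no matching lower bound for shared scores, so it remains open whether constant or polylogarithmic envy is always attainable. We make no claim that the recommendations maximize relevance, and our constructions use fixed points that we do not know how to compute efficiently. Efficient computation and an extension to position bias are natural next steps.
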